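# Rate-optimal data-driven iterative learning control for SISO linear systems with exogenous output disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many trials iterative learning control (ILC) needs for an unknown single-input single-output linear time-invariant system with trial length $N$ and input box-constraints. The output disturbance has a known amplitude bound, or conditional root-mean-square (RMS) bound, $\bar d$. It does not react to the input and is otherwise arbitrary. There are two main results. 1) A randomized ILC method with $M\gtrsim\log^2N$ trials returns, with probability $0.9$, an input whose RMS tracking error exceeds the constrained optimum by $O(\bar d/\sqrt M)$ plus twice the RMS of a trial average of the disturbance. Neither term can be improved beyond constants. No constant depends on the gain, order or conditioning of the system. 2) A representation that predicts the forced response to every feasible input with RMS error $\epsilon\bar d$ is learned, with probability $0.9$, in $O(\log^2N+\epsilon^{-2}\log N)$ trials. This is optimal for $\epsilon^{-2}\ge\log N$, whereas every experiment designed offline needs $\Omega(\epsilon^{-2}N)$ trials in the worst case.

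## 1. Introduction

Iterative learning control (ILC) computes the input for a repeated task from measurements taken in earlier trials. Each trial occupies the physical system, so the number of trials is the main cost of learning. Data-driven ILC aims to keep this number small without a given model. Existing methods use time-reversed experiments to measure gradients (Bolder et al., 2018; Aarnoudse & Oomen, 2021), iterative inversion (de Rozario & Oomen, 2019), Hankel data matrices (Jiang & Chu, 2022), or dither signals (Li et al., 2026).

Wang et al. (2023) treat unknown dynamics, input box-constraints and bounded output disturbances together. They build a non-parametric representation from offline data and use it in classical and accelerated projected gradient methods. Their cost bounds have the forms $O(1/j)+\delta$ and $O(1/j^2)+O(j\delta)$ at trial $j$. The decaying terms grow with the system gain, and the floor $\delta$ contains the disturbance bound and the representation error. Their experiments also show that the representation error depends strongly on whether the disturbance is white or sinusoidal. This leaves two questions. How accurately can a representation be learned when the structure of the disturbance is unknown? And what is the best tracking error that any ILC method can reach in $M$ trials?

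The first question is understood in two extreme cases. For a finite impulse response (FIR) of length $N/2$ in white Gaussian noise of standard deviation $\bar d$, Tu et al. (2017) obtain $H_\infty$ error $\epsilon\bar d$ from $O(N+\epsilon^{-2}\log N)$ box-constrained trials. They also prove that the second term is necessary for inputs fixed in advance. For bounded disturbances that may depend on the input, the error cannot fall below the disturbance level. Reaching that level takes order $N^2$ samples in $H_\infty$ (Harrison et al., 1996) and exponentially many in $\ell_1$ (Dahleh et al., 1993).

Between these cases lie disturbances that are arbitrary but independent of the input. Random inputs then give consistent estimates (Goldenshluger & Polyak, 1993; Simchowitz et al., 2019). However, converting a Euclidean error of the impulse response into an induced norm loses a factor $\sqrt N$. Finite-sample frequency-domain bounds (Tsiamis et al., 2024) and adaptive input design (Gerencsér et al., 2017; Wagenmaker & Jamieson, 2020) rely on a fixed stochastic noise model.

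This paper answers both questions for single-input single-output (SISO) systems and input-independent disturbances of known size $\bar d$. Its contributions are:

- **Optimal tracking rate.** After $M\gtrsim\log^2N$ trials, the excess RMS tracking error is $O(\bar d/\sqrt M)$ at any fixed confidence level, apart from a sensor offset that no method can identify (Theorem 4.2). This is the rate for a scalar static gain, and it is optimal (Theorem 5.1). No assumption on stability, order, relative degree or zeros is made.
- **Representation at the white-noise cost.** Adapting the input spectrum between trials gives accuracy $\epsilon\bar d$, uniformly over the input box, in $O(\log^2N+\epsilon^{-2}\log N)$ trials. For FIR systems of length $N/2$, $O(\epsilon^{-2}\log N)$ trials suffice for every $\epsilon\le1$, even in $H_\infty$ (Theorem 3.4). White Gaussian noise already requires $\Omega(\epsilon^{-2}\log N)$ trials (Theorem 5.2).
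- **Necessity of iteration.** If the inputs are chosen in $B$ batches, the same representation accuracy needs $\Omega(\epsilon^{-2}N^{1/B})$ trials for some coloured Gaussian disturbances (Theorem 5.2). An offline experiment is the case $B=1$.

Section 2 states the problem. The representation is constructed in Section 3 and the ILC method in Section 4. Section 5 gives the examples that prove the lower bounds, and Section 6 concludes.

## 2. Problem statement

In trial $j=1,2,\dots$, the system
$$x_j(k+1)=Ax_j(k)+Bu_j(k),\qquad y_j(k)=Cx_j(k),\qquad x_j(0)=x_0$$
receives $N\ge32$ scalar inputs from a given interval. The matrices, their dimensions and $x_0$ are unknown. Stacking $u_j(0),\dots,u_j(N-1)$ and the measurements of $y_j(1),\dots,y_j(N)$ gives
$$\tilde y_j=Gu_j+c+d_j. \tag{1}$$
Here $c$ is the initial response and $d_j$ is the disturbance. The matrix $G$ belongs to the space $\mathcal T$ of real lower triangular Toeplitz matrices and has first column $g_k=CA^kB$. All vectors are indexed by $0,\dots,N-1$. An affine change of the input alters only $G$ and $c$, so the constraint set is taken to be $\mathcal Q=[-1,1]^N$. The subspace $\mathcal T_{\rm FIR}\subset\mathcal T$ is defined by $g_k=0$ for $k\ge N/2$.

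A *learner* chooses each $u_j\in\mathcal Q$ from the earlier measurements and its own random numbers.

**Assumption 1.** The sequence $d_1,d_2,\dots$ is independent of the learner's random numbers. For a known $\bar d>0$, every entry of every $d_j$ satisfies $\mathbb E[d_j(k)^2\mid d_1,\dots,d_{j-1}]\le\bar d^2$.

Every fixed sequence with $|d_j(k)|\le\bar d$ is allowed, including sinusoids whose frequencies change between trials. So are the uniform, sine and Gaussian disturbances simulated by Wang et al. (2023). The disturbance is called *centred* if $\mathbb E[d_j\mid d_1,\dots,d_{j-1}]=0$. This is not assumed unless stated.

Let $\|x\|_{\rm rms}=\|x\|_2/\sqrt N$. For a reference $r$, the excess tracking error of $u\in\mathcal Q$ and the error of a representation $\tilde G$ are
$$\mathcal E(u)=\|r-Gu-c\|_{\rm rms}-\min_{u'\in\mathcal Q}\|r-Gu'-c\|_{\rm rms},\qquad \|\tilde G-G\|_{\mathcal Q}=\max_{u\in\mathcal Q}\|(\tilde G-G)u\|_{\rm rms}.$$
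The goal is to make them small with few trials. The reference need not be attainable. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

## 3. Data-driven representation

A disturbance can concentrate its power at a few frequencies, but it cannot be large at many frequencies at once. The method of this section detects the disturbed frequencies and moves input power towards them.

### 3.1 Basic formulation

Identify a vector $u$ with the polynomial $u(z)=\sum_ku_kz^k$. Let $\int$ denote the mean over the unit circle, and let $R$ be the matrix that reverses time. For $E\in\mathcal T$, let $\lambda=(\lambda_0,\dots,\lambda_{N-1})$ be its last row, set $\lambda_k=0$ for $k\ge N$, and put $\Lambda_E(f)=\sum_k\lambda_kf_k$ for any polynomial $f$. The matrix $RE$ is symmetric with entries $\lambda_{i+k}$, so
$$(REu)_k=\Lambda_E(z^ku),\qquad v^TREu=\Lambda_E(uv). \tag{2}$$

A *probe* with input $a\in\mathcal Q$ and sign $s=\pm1$ consists of two trials with inputs $sa$ and $-sa$. From their outputs $\tilde y,\tilde y'$ it returns
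$$o=\tfrac s2R(\tilde y-\tilde y')=RGa+s\xi,\qquad \xi=\tfrac12R(d-d'). \tag{3}$$
By Assumption 1, $\mathbb E\xi_k^2\le\bar d^2$ conditionally on all earlier disturbances and all the learner's random numbers.

The end of the impulse response is excited by only a few input samples, so several time scales are needed. We use the standard Littlewood–Paley windows (see Peller, 2003). Let $\mathcal L=\{1,2,4,\dots\}\cap[1,N]$. For $L\in\mathcal L$, let $w_L(k)$ be the function of $k+2$ that vanishes outside $(L,4L)$, equals $1$ at $2L$, and is linear on $[L,2L]$ and $[2L,4L]$. Then $\sum_{L\in\mathcal L}w_L(k)=1$ for $0\le k<N$, and
$$\psi_L(z):=\sum_kw_L(k)z^k=z^{2L-2}\big(1+\tfrac12z^L\big)F_L(z),\qquad F_L(z)=\sum_{|k|<L}\Big(1-\frac{|k|}L\Big)z^k. \tag{4}$$
The Fejér kernel satisfies $0\le F_L(e^{\mathrm i\omega})\le\min\{L,\pi^2/(L\omega^2)\}$ for $|\omega|\le\pi$.

Let $Z_L$ be the set of $32L$-th roots of unity. For $x\in\mathbb R^N$ and $|\zeta|=1$, define
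$$\langle x\rangle_{L,\zeta}=\sum_{k<N}w_L(k)x_k\bar\zeta^k,\qquad \theta_{L,\zeta}(E)=\langle\lambda\rangle_{L,\zeta},\qquad \|E\|_*=\max_{L\in\mathcal L,\ \zeta\in Z_L}(L/N)^{1/4}|\theta_{L,\zeta}(E)|.$$
The *leakage* of an input $a$ is
$$\beta_{L,\zeta}(a)=\int|a(z)-a(\zeta)|\,|\psi_L(\bar\zeta z)|.$$
The learner can compute it, since it does not involve the system.

**Lemma 3.1.** *Let $E\in\mathcal T$.*

*(a) For $u\in\mathcal Q$, $\|Eu\|_2\le38N^{1/4}\|u\|_2^{1/2}\|E\|_*$. In particular, $\|E\|_{\mathcal Q}\le38\|E\|_*$.*

*(b) If $E\in\mathcal T_{\rm FIR}$, then $\theta_{L,\zeta}(E)=0$ for $L\le N/8$, and the $H_\infty$ norm of its transfer function is at most $11\|E\|_*$.*

*(c) If $\deg a<L$, then*
$$|\langle REa\rangle_{L,\zeta}-a(\zeta)\theta_{L,\zeta}(E)|\le8(N/L)^{1/4}\beta_{L,\zeta}(a)\|E\|_*.$$

*Proof.* The quantity $\theta_{L,\zeta}(E)$ is a polynomial in $\bar\zeta$ of degree less than $4L$. Every point of the circle is within angle $\pi/(32L)$ of $Z_L$. By Bernstein's inequality, the supremum of its modulus on the circle is at most $(1-\pi/8)^{-1}\le2$ times the maximum on $Z_L$. Hence, for every polynomial $f$,
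$$\Big|\sum_kw_L(k)\lambda_kf_k\Big|=\Big|\int\theta_{L,z}(E)f(z)\Big|\le2(N/L)^{1/4}\|E\|_*\int|f|. \tag{5}$$

(a) Let $\|v\|_2=1$ and split $\Lambda_E(uv)$ with the windows. The term with window $L$ is unchanged when $u$ is truncated to its first $4L$ entries. By (5) and the Cauchy–Schwarz inequality,
$$|\Lambda_E(uv)|\le2\|E\|_*\sum_L(N/L)^{1/4}\min\{2\sqrt L,\|u\|_2\}.$$
Splitting the sum at $L=\|u\|_2^2$ gives two geometric series and the constant $6/(1-2^{-1/4})<38$.

(b) Here $\lambda_k=0$ for $k\le N/2-1$, so only the three scales $L>N/8$ contribute. The $H_\infty$ norm equals $\sup_{|\zeta|=1}|\sum_L\theta_{L,\zeta}(E)|$, which is at most $3\cdot2\cdot8^{1/4}\|E\|_*$.

(c) By (2), the difference equals $\Lambda_E(f)$ with $f(z)=(a(z)-a(\zeta))\psi_L(\bar\zeta z)$. The coefficients of $f$ vanish unless $L<k+2<5L$. Only the windows $L/2,L,2L,4L$ can meet this range. Apply (5) to each and use $2^{1/4}+1+2^{-1/4}+4^{-1/4}<4$. ∎

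### 3.2 Input design

The next step realizes a prescribed power spectrum inside the box. The clipping of a random trigonometric sum follows an idea of de Leeuw et al. (1977).

Let $\eta\in(0,1)$ be a small constant, let $p$ be a positive probability vector on $Z_L$, and put $\ell=\lceil\eta L\rceil$. Draw complex numbers $X_\zeta$ whose real and imaginary parts are independent standard Gaussians, and set
$$x_k=\sum_{\zeta\in Z_L}\sqrt{p_\zeta}\,\mathrm{Re}(X_\zeta\bar\zeta^k),\qquad a_k=\mathrm{sat}_1(\eta^{1/6}x_k),\qquad0\le k<\ell. \tag{6}$$
The remaining entries are zero, and $\mathrm{sat}_b$ is the projection onto $[-b,b]$. Thus $a\in\mathcal Q$ and $\deg a<L$. A frequency $\zeta\in Z_L$ is called *excited* if
$$|a(\zeta)|\ge\max\{\eta^2L\sqrt{p_\zeta},\ 64\beta_{L,\zeta}(a)\}. \tag{7}$$

**Lemma 3.2.** *There is an absolute constant $\eta$ such that, for all $L$ and $p$, the expected $p$-mass of the frequencies that are not excited is at most $1/200$.*

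*Proof.* Put $e=x-\eta^{-1/6}a$, $\delta=\eta^{1/18}$ and $m_\zeta=\delta\ell\sqrt{p_\zeta}$. Suppose that
$$|x(\zeta)|\ge2m_\zeta,\qquad|e(\zeta)|\le m_\zeta,\qquad64\beta_{L,\zeta}(a)\le\eta^{1/6}m_\zeta. \tag{8}$$
Then $|a(\zeta)|\ge\eta^{1/6}m_\zeta\ge\eta^2L\sqrt{p_\zeta}$, so $\zeta$ is excited. We bound the mass on which each condition in (8) fails.

The contribution of $X_\zeta$ to $x(\zeta)$ is $\frac12\sqrt{p_\zeta}\,(\ell X_\zeta+\bar X_\zeta\sum_{k<\ell}\zeta^{2k})$. Therefore $\mathbb E|x(\zeta)|^2\ge p_\zeta\ell^2/2$. The real or the imaginary part of $x(\zeta)$ is then a Gaussian with variance at least $p_\zeta\ell^2/4$, and the first condition fails with probability at most $4\delta$.

Each $x_k$ is standard Gaussian and $e_k^2\le\eta^{4/3}x_k^{10}$. Parseval's identity and $L\le\ell/\eta$ give
$$\mathbb E\sum_{\zeta\in Z_L}|e(\zeta)|^2=32L\,\mathbb E\|e\|_2^2\lesssim\eta^{1/3}\ell^2.$$
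Where the second condition fails, $p_\zeta<|e(\zeta)|^2/(\delta\ell)^2$. The expected mass of these frequencies is thus $\lesssim\eta^{1/3}/\delta^2$.

For $z=e^{\mathrm i\omega}$, the bound $\deg a<\eta L$ gives
$$\sum_{\zeta\in Z_L}|a(\zeta z)-a(\zeta)|^2=32L\sum_ka_k^2|z^k-1|^2\le32L\ell\min\{2,\eta L|\omega|\}^2.$$
By Minkowski's inequality, (4) and $\min\{2,t\}\le2t^{3/4}$,
$$\Big(\sum_{\zeta\in Z_L}\beta_{L,\zeta}(a)^2\Big)^{1/2}\lesssim\sqrt{L\ell}\int_{-\pi}^{\pi}F_L(e^{\mathrm i\omega})(\eta L|\omega|)^{3/4}d\omega\lesssim\eta^{3/4}\sqrt{L\ell}\le\eta^{1/4}\ell.$$
As before, the third condition fails on mass $\lesssim\eta^{1/2}/(\eta^{1/3}\delta^2)$.

The three contributions sum to $\lesssim\eta^{1/18}$, which proves the claim for small $\eta$. ∎

### 3.3 Noise filtering

Fix $\eta$ as in Lemma 3.2 and put $\tau=300\bar d/\eta^2$. Each input is probed twice with independent signs. The difference of the two results contains no system response, so it reveals disturbed frequencies. Their weights are doubled, as in the reweighting methods of Clarkson (1995) and Freund and Schapire (1997).

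The measurements are combined by the location estimator of Huber (1964). The *Huber mean* of real numbers $x_t$ is any root $h$ of $\sum_t\mathrm{sat}_{2\tau}(x_t-h)=0$, and is $0$ for an empty list. For complex numbers it is applied to the real and imaginary parts separately. For an accuracy $\epsilon\in(0,1]$ and a failure probability $\alpha\in(0,\frac12]$, set
$$\rho_L=\min\Big\{\tau,\ \frac{\epsilon\bar d}{12}(N/L)^{1/4}\Big\},\qquad T_L=\Big\lceil50(\tau/\rho_L)^2\log\frac{768N}\alpha\Big\rceil. \tag{9}$$

**Algorithm 1: Adaptive data-driven representation**

*Input:* $\bar d,\epsilon,\alpha$. *Output:* $\tilde G$.

1. Probe with the unit impulse. Let $H\in\mathcal T$ have first column $Ro$.
2. For each $L\in\mathcal L$, give all $\zeta\in Z_L$ weight $1$. For $t=1,\dots,T_L$:
   - Normalize the weights to a probability vector $p_t$ and draw $a_t$ by (6).
   - Draw independent uniform signs $s_t,\kappa_t$. Probe $a_t$ with sign $s_t$ and then with sign $s_t\kappa_t$, obtaining $o_t$ and $o_t'$.
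   - *Flag* $\zeta$ if it is not excited or if $|\langle o_t-o_t'\rangle_{L,\zeta}|>\tau|a_t(\zeta)|$. Double the weight of each flagged frequency.
3. Repeat $\lceil\log_2(4N/(\alpha\epsilon))\rceil$ times, using the stored data only:
   - For each $L$ and $\zeta\in Z_L$, let $h_{L,\zeta}$ be the Huber mean of $\langle o_t-RHa_t\rangle_{L,\zeta}/a_t(\zeta)$ over the rounds of scale $L$ in which $\zeta$ was excited.
   - Replace $H$ by a minimizer $H^+\in\mathcal T$ of the convex function $\max_{L,\zeta}(L/N)^{1/4}|\theta_{L,\zeta}(H^+-H)-h_{L,\zeta}|$.
4. Return $\tilde G=H$.

If $G\in\mathcal T_{\rm FIR}$ is known, the *FIR version* uses only the scales $L>N/8$. It sets the known zero coefficients to zero in step 1 and minimizes over $\mathcal T_{\rm FIR}$ in step 3.

Fix a scale $L$, and let $\xi_t,\xi_t'$ be the disturbance vectors (3) of round $t$. For excited $\zeta$, put
$$\nu_{t,\zeta}=\langle\xi_t\rangle_{L,\zeta}/a_t(\zeta),\qquad\nu'_{t,\zeta}=\langle\xi_t'\rangle_{L,\zeta}/a_t(\zeta).$$
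Round $t$ is *clean* for $\zeta$ if $\zeta$ is excited and $|\nu_{t,\zeta}|\le\tau$.

**Lemma 3.3.** *Under Assumption 1, with probability at least $1-64Le^{-T_L/50}$, every $\zeta\in Z_L$ has at least $3T_L/4$ clean rounds. Moreover, the signs $s_t$ are independent of the collection of all $p_t$, $a_t$ and $\nu_{t,\zeta}$.*

*Proof.* Write $T=T_L$. An excited frequency is flagged exactly when $|\nu_{t,\zeta}-\kappa_t\nu'_{t,\zeta}|>\tau$, which does not involve $s_t$. By induction, all weights and all $a_t$ are functions of the disturbances, the Gaussian draws and the $\kappa_t$. This proves the second claim.

Let $f_{t,\zeta}$ be the indicator of a flag. By (7) and Parseval's identity,
$$\sum_{\zeta\text{ excited}}p_{t,\zeta}|\nu_{t,\zeta}|^2\le\frac{32L}{\eta^4L^2}\sum_kw_L(k)^2\xi_{t,k}^2.$$
The window has fewer than $3L$ nonzero entries. Given the earlier rounds, the right side therefore has mean at most $96\bar d^2/\eta^4$. The same holds for $\nu'$. Lemma 3.2 and Markov's inequality give
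$$\mathbb E\Big[\sum_\zeta p_{t,\zeta}f_{t,\zeta}\ \Big|\ \text{earlier rounds}\Big]\le\frac1{200}+\frac{384\bar d^2}{\eta^4\tau^2}\le\frac1{100}.$$
Round $t$ multiplies the total weight by $1+\sum_\zeta p_{t,\zeta}f_{t,\zeta}$. The final total weight thus has mean at most $32Le^{T/100}$. A frequency with more than $T/20$ flags has weight above $2^{T/20}$. The probability that such a frequency exists is at most
$$32Le^{T/100}2^{-T/20}\le32Le^{-T/50}.$$

Next, let $I_{t,\zeta}$ indicate that round $t$ is not clean for $\zeta$. Condition on the whole disturbance sequence and on all random numbers drawn before $\kappa_t$. These determine $I_{t,\zeta}$. If $I_{t,\zeta}=1$, then $\zeta$ is flagged with conditional probability at least $1/2$, because $|\nu-\nu'|+|\nu+\nu'|\ge2|\nu|$. Hence $(3/2)^{I_{t,\zeta}}3^{-f_{t,\zeta}}$ has conditional mean at most $1$, and its product over $t$ has mean at most $1$. It follows that
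$$\mathbb P\Big(\sum_tI_{t,\zeta}>\frac T4,\ \sum_tf_{t,\zeta}\le\frac T{20}\Big)\le(3/2)^{-T/4}3^{T/20}\le e^{-T/50}.$$
A union bound over $Z_L$ completes the proof. ∎

**Theorem 3.4.** *Consider Algorithm 1 under Assumption 1, with any $G\in\mathcal T$ and any $c$. It uses*
$$\lesssim(\log N+\epsilon^{-2})\log(N/\alpha)$$
*trials. With probability at least $1-\alpha$, it achieves $\|\tilde G-G\|_*\le\epsilon\bar d$ and hence $\|\tilde G-G\|_{\mathcal Q}\le38\epsilon\bar d$.*

*For $G\in\mathcal T_{\rm FIR}$, the FIR version has the same guarantee with $\lesssim\epsilon^{-2}\log(N/\alpha)$ trials. On the same event its $H_\infty$ error is at most $11\epsilon\bar d$.*

*Proof.* The number of trials is $2+4\sum_LT_L$, and $(\tau/\rho_L)^2\lesssim1+\epsilon^{-2}\sqrt{L/N}$. Summing over all scales, or over three scales, gives the two counts.

We first define a good event. For fixed $L,\zeta$, the independence in Lemma 3.3 and Hoeffding's inequality give
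$$\Big|\sum_{t:\ \zeta\text{ excited}}\mathrm{sat}_{2\tau}(s_t\,\mathrm{Re}\,\nu_{t,\zeta})\Big|\le\frac{T_L\rho_L}2, \tag{10}$$
except with probability $2\exp(-T_L\rho_L^2/(32\tau^2))$. The same holds for the imaginary parts. There are at most $64N$ pairs $(L,\zeta)$. By (9), all these inequalities and the conclusion of Lemma 3.3 at all scales hold with probability at least $1-6\cdot64N\cdot\alpha/(768N)=1-\alpha/2$. In step 1, $\|G-H\|_*\le\|\xi\|_1\le2N\bar d/\alpha$ with probability at least $1-\alpha/2$. Assume that all of these events occur. The rest of the argument is deterministic, so the data can be reused in step 3.

Let $H$ be the current estimate, put $E=G-H$, and fix $L,\zeta$. By (3), Lemma 3.1(c) and (7), the numbers entering the Huber mean are
$$\theta_{L,\zeta}(E)+b_t+s_t\nu_{t,\zeta},\qquad|b_t|\le b:=\tfrac18(N/L)^{1/4}\|E\|_*.$$
Consider their real parts and any $h\ge\mathrm{Re}\,\theta_{L,\zeta}(E)+b+\rho_L$. By monotonicity, the left side of the Huber equation is at most
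$$\sum_t\mathrm{sat}_{2\tau}(s_t\,\mathrm{Re}\,\nu_{t,\zeta}-\rho_L)\le\frac{T_L\rho_L}2-\frac{3T_L\rho_L}4<0.$$
Indeed, the shift by $\rho_L\le\tau$ lowers each clean term of (10) by exactly $\rho_L$ and raises no term. So such an $h$ is not a root. The opposite side and the imaginary parts are treated in the same way, which gives
$$|h_{L,\zeta}-\theta_{L,\zeta}(E)|\le\sqrt2(b+\rho_L).$$

The true $G$ is a candidate in the minimization of step 3. The triangle inequality therefore yields
$$\|G-H^+\|_*\le2\sqrt2\Big(\frac{\|E\|_*}8+\frac{\epsilon\bar d}{12}\Big)\le\frac12\|G-H\|_*+\frac{\epsilon\bar d}4.$$
After the prescribed number of passes, the error is at most $\epsilon\bar d$. The FIR version satisfies the same recursion, since the omitted $\theta_{L,\zeta}$ vanish on $\mathcal T_{\rm FIR}$. Parts (a) and (b) of Lemma 3.1 give the remaining claims. ∎

*Remark 1.* The floor $\delta$ of Wang et al. (2023) involves the spectral norm $\|\tilde G-G\|_2$. Replace the exponent $1/4$ by $0$ in $\|\cdot\|_*$, in (9) and in step 3. Lemma 3.1(c) and the error analysis above remain valid, and (5) gives $\|E\|_2\le2|\mathcal L|\,\|E\|_*$. Hence $\|\tilde G-G\|_2\le\epsilon\bar d$ is reached with probability at least $1-\alpha$ in $\lesssim\epsilon^{-2}\log^3N\log(N/\alpha)$ trials.

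## 4. ILC design

Optimizing the input on $\tilde G$ alone leaves a factor $\sqrt{\log N}$ in the error bound. This section removes it by a hybrid method. The known part $\tilde G$ is handled by an implicit step, so that its gain and conditioning do not limit the step-size. The small unknown part $G-\tilde G$ is handled by measured gradients.

Let $\tilde c$ be an estimate of $c$, and put
$$\varrho=R(r-\tilde c),\qquad\Gamma=RG,\qquad\tilde\Gamma=R\tilde G,\qquad\Delta=\Gamma-\tilde\Gamma.$$
The three matrices are symmetric. With $\tilde c$ in place of $c$, the tracking problem is
$$\min_{u\in\mathcal Q}\ \max_{\|v\|_2\le1}\ v^T(\Gamma u-\varrho).$$
Its gradients require $\Delta u$ and $\Delta v$. Symmetry makes both measurable, as in the time-reversal experiments of Bolder et al. (2018). However, $v$ may be concentrated on a few samples, and then no multiple of $v$ in the box has enough energy. We therefore spread $v$ by a random filter and saturate the result. The identity of Bussgang (1952) shows that this creates no bias.

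Partition $\{0,\dots,N-1\}$ into the blocks $\mathcal I_L=\{k<N:L\le k+1<2L\}$, $L\in\mathcal L$. Let $P_L$ be the probability distribution on $\mathcal L$ proportional to $(L/N)^{1/8}$. Let $D$ be the diagonal matrix with entry $(L/N)^{1/8}/L$ on $\mathcal I_L$. Since $\sum_L(L/N)^{1/8}\le13$,
$$P_L\ge\tfrac1{13}(L/N)^{1/8},\qquad u^TDu\le13\quad\text{for }u\in\mathcal Q. \tag{11}$$

Given $u\in\mathcal Q$ and $\|v\|_2\le1$, the *gradient experiment* uses two probes with fresh uniform signs:

1. Probe $u$ and set $e=o-\tilde\Gamma u$.
2. Draw $L\sim P$ and independent standard Gaussians $\omega_0,\dots,\omega_{L-1}$. With $v_k=0$ for $k<0$, probe the input
$$a_k=\Big(\sum_{i<L}v_{k-i}^2\Big)^{1/2}\mathrm{sign}\Big(\sum_{i<L}\omega_iv_{k-i}\Big),\qquad0\le k<N.$$
From the result $o$, set
$$q_k=\frac{\sqrt{\pi/2}}{LP_L}\sum_{i<L}\omega_i(o-\tilde\Gamma a)_{k-i}\quad\text{for }k\in\mathcal I_L,\qquad q_k=0\quad\text{otherwise}.$$

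Note that $a\in\mathcal Q$ and $\|a\|_2^2\le L$. Also, $k-i\ge0$ throughout the formula for $q_k$.

**Lemma 4.1.** *Suppose that Assumption 1 holds and $\|G-\tilde G\|_*\le\bar d/\sqrt{\log N}$. Then, conditionally on the past,*
$$\mathbb Ee=\Delta u,\qquad\mathbb Eq=\Delta v,\qquad\mathbb E\big[q^TD^{-1}q+\|e\|_2^2\big]\lesssim N\bar d^2.$$

*Proof.* By (3), $e=\Delta u+s\xi$ with $s$ independent of $\xi$. Lemma 3.1(a) gives $\|\Delta u\|_2\lesssim\sqrt N\bar d$. This proves the claims for $e$.

For $q$, first fix $L$. Let $x_k=\sum_i\omega_iv_{k-i}$ and let $\sigma_k^2$ be its variance. If $\sigma_k>0$, then $\mathbb E[\omega_i\mid x_k]=v_{k-i}x_k/\sigma_k^2$ and $\mathbb E|x_k|=\sigma_k\sqrt{2/\pi}$. Hence
$$\mathbb E[\omega_ia_k]=\sqrt{2/\pi}\,v_{k-i},$$
which also holds when $\sigma_k=0$. By (2), for $k\in\mathcal I_L$,
$$\mathbb E[\omega_i(\Delta a)_{k-i}]=\sqrt{2/\pi}\,\Lambda_{G-\tilde G}(z^{k-i}z^iv)=\sqrt{2/\pi}\,(\Delta v)_k.$$
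The disturbance term has mean zero because of its sign. Averaging over $L$ gives $\mathbb Eq=\Delta v$.

For the second moment, fix $L$ again. The independence of $\omega$ and $\xi$ gives
$$\mathbb E\sum_{k\in\mathcal I_L}\Big(\sum_i\omega_i\xi_{k-i}\Big)^2\le L^2\bar d^2.$$
Bernstein's inequality and a Gaussian union bound on $Z_L$ give $\mathbb E\max_{|z|=1}|\omega(z)|^2\lesssim L\log(2L)$. For every realization of $a$, Lemma 3.1(a) gives $\|\Delta a\|_2^2\lesssim\sqrt{NL}\,\bar d^2/\log N$. Therefore
$$\mathbb E\sum_{k\in\mathcal I_L}\Big(\sum_i\omega_i(\Delta a)_{k-i}\Big)^2\lesssim L\sqrt{NL}\,\bar d^2.$$
This bound dominates the previous one. Using (11),
$$\mathbb E\,q^TD^{-1}q\lesssim\sum_LP_L\cdot L(N/L)^{1/8}\cdot\frac{L\sqrt{NL}\,\bar d^2}{L^2P_L^2}\lesssim N\bar d^2\sum_L(L/N)^{1/4}\lesssim N\bar d^2.\qquad∎$$

**Algorithm 2: Hybrid randomized ILC**

*Input:* $r,\bar d,\alpha$ and the trial budget $M$. *Output:* $\hat u\in\mathcal Q$.

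1. Apply the zero input in $m=\lfloor M/3\rfloor$ trials, and let $\tilde c$ be the average output. If $c$ is known, take $\tilde c=c$.
2. Obtain $\tilde G$ from Algorithm 1 with accuracy $1/\sqrt{\log N}$ and failure probability $\alpha/3$.
3. Set $T=\lfloor M/12\rfloor$, $\gamma=1/(\bar d\sqrt{NT})$ and $u^0=v^0=0$. For $t=0,\dots,T-1$:
   - Run the gradient experiment at $(u^t,v^t)$, obtaining $e^t,q^t$.
   - Let $(u^{t+1},v^{t+1})$ be the unique saddle point, over $u\in\mathcal Q$ and $\|v\|_2\le1$, of
$$v^T(\tilde\Gamma u-\varrho)+u^Tq^t+v^Te^t+\frac{(u-u^t)^TD(u-u^t)-\|v-v^t\|_2^2}{2\gamma}.$$
4. Return $\hat u=\frac1T\sum_{t=1}^Tu^t$.

**Theorem 4.2.** *There are absolute constants $C_0,C_1$ with the following property. Consider Algorithm 2 under Assumption 1, with any $G\in\mathcal T$ and $c,r\in\mathbb R^N$. Let $\alpha\in(0,\frac12]$ and $M\ge C_0\log N\log(N/\alpha)$. The algorithm uses at most $M$ trials, all with inputs in $\mathcal Q$, and with probability at least $1-\alpha$,*
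$$\mathcal E(\hat u)\le\frac{C_1\bar d}{\alpha\sqrt M}+2\|d_{\rm av}\|_{\rm rms},\qquad d_{\rm av}=\frac1m\sum_{j=1}^md_j. \tag{12}$$
*The last term can be omitted if $c$ is known or if the disturbance is centred.*

*Proof.* By Theorem 3.4, each of steps 1–3 uses at most $M/3$ trials when $C_0$ is large. The hypothesis of Lemma 4.1 holds with probability at least $1-\alpha/3$. Condition on any history of steps 1–2 for which it holds. The argument below adapts the stochastic saddle-point analysis of Nemirovski et al. (2009).

Let $\mathcal X=\mathcal Q\times\{v:\|v\|_2\le1\}$. For $x=(u,v)$, write
$$\|x\|^2=u^TDu+\|v\|_2^2,\qquad\|x\|_\circ^2=u^TD^{-1}u+\|v\|_2^2.$$
These norms are dual to each other, and $\|x\|\le4$ on $\mathcal X$ by (11). Define
$$\mathcal F(x)=(\tilde\Gamma v,\ \varrho-\tilde\Gamma u),\qquad\mathcal S(x)=(\Delta v,\ -\Delta u),\qquad S^t=(q^t,-e^t),\qquad\delta^t=\mathcal S(x^t)-S^t.$$
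By Lemma 4.1, the $\delta^t$ are martingale differences and $\mathbb E\|\delta^t\|_\circ^2\le\mathbb E\|S^t\|_\circ^2\lesssim N\bar d^2$.

The optimality conditions of step 3 give, for all $x\in\mathcal X$,
$$(\mathcal F(x^{t+1})+S^t)^T(x^{t+1}-x)\le\frac{\|x^t-x\|^2-\|x^{t+1}-x\|^2-\|x^{t+1}-x^t\|^2}{2\gamma}.$$
Add the inequality
$$(S^t)^T(x^t-x^{t+1})\le\frac\gamma2\|S^t\|_\circ^2+\frac1{2\gamma}\|x^{t+1}-x^t\|^2.$$
The maps $\mathcal F$ and $\mathcal S$ are affine with skew-symmetric linear parts. Thus $\mathcal F(x')^T(x'-x)=\mathcal F(x)^T(x'-x)$, and likewise for $\mathcal S$. We obtain
$$\mathcal F(x)^T(x^{t+1}-x)+\mathcal S(x)^T(x^t-x)\le\frac{\|x^t-x\|^2-\|x^{t+1}-x\|^2}{2\gamma}+\frac\gamma2\|S^t\|_\circ^2+(\delta^t)^T(x^t-x).$$

Let $\hat x=(\hat u,\hat v)$ be the average of the iterates with indices $1,\dots,T$, and let $x^{\rm end}$ be the last iterate. Summing over $t$ and using $x^0=0$ yields
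$$T\,(\mathcal F(x)+\mathcal S(x))^T(\hat x-x)\le\mathcal S(x)^Tx^{\rm end}+\frac8\gamma+\frac\gamma2\sum_t\|S^t\|_\circ^2+\sum_t(\delta^t)^Tx^t+4\Big\|\sum_t\delta^t\Big\|_\circ. \tag{13}$$
The first term on the right is at most $2\max_{u\in\mathcal Q}\|\Delta u\|_2\lesssim\sqrt N\bar d$. The other terms do not depend on $x$. The fourth has mean zero, and each of the remaining three has mean $\lesssim\bar d\sqrt{NT}$.

The left side of (13) is $T$ times $v^T(\Gamma\hat u-\varrho)-\hat v^T(\Gamma u-\varrho)$. The maximum of this expression over $\mathcal X$ is at least
$$Y:=\|\Gamma\hat u-\varrho\|_2-\min_{u\in\mathcal Q}\|\Gamma u-\varrho\|_2\ge0.$$
Hence $\mathbb EY\lesssim\bar d\sqrt{N/T}$. By Markov's inequality, $Y/\sqrt N\lesssim\bar d/(\alpha\sqrt M)$ except with probability $\alpha/3$. Finally,
$$\mathcal E(\hat u)\le Y/\sqrt N+2\|\tilde c-c\|_{\rm rms},$$
where $\tilde c-c=d_{\rm av}$, or $\tilde c-c=0$ if $c$ is known. For a centred disturbance, $\mathbb E\|d_{\rm av}\|_{\rm rms}^2\le\bar d^2/m$. The last term of (12) is then absorbed in the first, except with a further probability $\alpha/3$. ∎

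*Remark 2.* The offset term in (12) cannot be removed. Take $G=\bar dI$, $r=0$ and a vector $b$ with $\|b\|_\infty\le\bar d$. The cases $(c,d_j)=(b,-b)$ and $(c,d_j)=(-b,b)$ produce identical data. Every input has $\mathcal E\ge\|b\|_{\rm rms}$ in one of them.

*Remark 3.* Suppose that the reference is attainable and the disturbance is centred. Then the cost $J(u)=\frac12\|r-Gu-c\|_2^2$ of Wang et al. (2023) satisfies $J(\hat u)\lesssim N\bar d^2/M$ with probability at least $0.9$ once $M\gtrsim\log^2N$. This bound has no floor and no Lipschitz constant.

## 5. Worst-case examples

The lower-bound theorems use one family of narrow-band systems with $c=0$. Let $n=\lfloor N/4\rfloor$ and $K=\lfloor(n-1)/2\rfloor$, so that $N\le5n$ and $K\ge\max\{3,N/16\}$. For $i=1,\dots,K$, put $\zeta_i=\exp(2\pi\mathrm i\,i/n)$ and
$$\Phi_i(z)=\tfrac12\big(F_n(\zeta_iz)+F_n(\bar\zeta_iz)\big),\qquad\Psi_i(z)=\tfrac2nz^{n-1}\Phi_i(z).$$
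We also write $\Psi_i\in\mathcal T_{\rm FIR}$ for the matrix with this impulse response. The Fejér kernel vanishes at the $n$-th roots of unity other than $1$, and $\sum_{\zeta^n=1}F_n(\zeta z)=n$. Hence, on the circle,
$$\Phi_i\ge0,\qquad\int\Phi_i=1,\qquad\sum_i\Phi_i\le\frac n2,\qquad\sum_i|\Psi_i|\le1,\qquad|\Psi_i(\zeta_{i'})|=\mathbf 1_{i=i'}. \tag{14}$$
The response of $\sum_i\vartheta_i\Psi_i$ to the input $(\bar\zeta_i^k)_k$ has modulus $|\vartheta_i|$ for all $k\ge2n-2$, that is, on at least half of the samples. The real and imaginary parts of this input lie in $\mathcal Q$, so for $\vartheta\in\mathbb R^K$,
$$\Big\|\sum_i\vartheta_i\Psi_i\Big\|_{\mathcal Q}\ge\tfrac12\|\vartheta\|_\infty. \tag{15}$$

### 5.1 Tracking

**Theorem 5.1.** *For all $N\ge32$ and $M\ge1$, there exist two systems with $c=0$, a reference attainable by both, and a centred disturbance, independent between trials and with $|d_j(k)|\le\bar d$, such that the following holds. Any learner that returns $\hat u$ after $M$ trials has, on one of the two systems,*
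$$\mathbb P\Big(\mathcal E(\hat u)\ge\frac{\bar d}{600\sqrt M}\Big)\ge\frac13.$$

*Proof.* Put $\gamma=\bar d/(300\sqrt M)$ and $G=\pm\gamma\Psi_1$. By (15), there is $u^\circ\in\mathcal Q$ such that $r=\gamma\Psi_1u^\circ$ has $\|r\|_{\rm rms}\ge\gamma/2$. The inputs $\pm u^\circ$ attain $r$. For any input, the errors on the two systems sum to at least $2\|r\|_{\rm rms}\ge\gamma$. It therefore suffices to show that the two laws of the data have total variation distance at most $1/3$.

For a complex vector $X$ indexed by the $2N$-th roots of unity, define
$$(\mathcal AX)_k=\mathrm{Re}\sum_\zeta\Psi_1(\zeta)X_\zeta\bar\zeta^k.$$
Then $\Psi_1u=\mathcal AU$ with $U_\zeta=u(\zeta)/(2N)$, and $\|U\|_2^2\le1/2$ for $u\in\mathcal Q$. Let $\varphi(x)=\cos(\pi x/2)$ on $[-1,1]$ and $\varphi(x)=0$ elsewhere. In each trial take $d=\frac{\bar d}{30}\mathcal AX$, where all real and imaginary parts of $X$ are drawn independently with density $\varphi^2$. Since $\sum_\zeta|\Psi_1(\zeta)|=4N/n\le20$ and $|X_\zeta|\le\sqrt2$, we have $|d(k)|\le\bar d$. The measured output is
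$$\frac{\bar d}{30}\,\mathcal A\big(X\pm30\gamma U/\bar d\big).$$

Since $\|\varphi'\|_{L^2}^2=\pi^2/4$, the Hellinger affinity between $\varphi^2$ and its shift by $h$ is at least $1-2h^2$. Affinity is multiplicative over independent coordinates and does not decrease under a map. For every input, the two output laws thus have affinity at least $1-3600\gamma^2/\bar d^2$. Condition on the learner's random numbers and integrate out the trials from last to first. The laws of the complete data then have affinity at least $1-3600M\gamma^2/\bar d^2=0.96$. Their total variation distance is at most $\sqrt{1-0.96^2}<1/3$. ∎

*Remark 4.* Under Assumption 1, randomization is necessary even if $c=0$ is known. Feed zero outputs to a deterministic learner and record its inputs $u_j$. The systems $G=\pm\bar dI$ with the fixed disturbances $d_j=\mp\bar du_j$ both produce these data. For the constant reference $r_k=\bar d$, one of them has $\mathcal E(\hat u)\ge\bar d$, whatever the number of trials.

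### 5.2 Representation

A learner has *$B$ batches* if its trials form $B$ consecutive groups of fixed sizes, and the inputs in a group depend only on its random numbers and the outputs of earlier groups. Part (a) below extends the white-noise lower bound of Tu et al. (2017) to adaptive inputs and to the norm $\|\cdot\|_{\mathcal Q}$.

**Theorem 5.2.** *Suppose that a learner with $M\ge1$ trials achieves $\|\tilde G-G\|_{\mathcal Q}\le\epsilon\bar d$ with probability at least $2/3$, for $c=0$, every $G\in\mathcal T_{\rm FIR}$ and every centred Gaussian disturbance satisfying Assumption 1. Then:*

*(a) $M\gtrsim\epsilon^{-2}\log N$. This follows from white disturbances alone.*

*(b) If the learner has $B$ batches, then $M\gtrsim\epsilon^{-2}N^{1/B}$.*

*Proof.* (a) Let $G=\sum_i\vartheta_i\Psi_i$ with the prior $\vartheta\sim\mathcal N(0,\bar d^2I/M)$, and let the disturbance be white with variance $\bar d^2$. Take a point of the span of the $\Psi_i$ that is nearest to $\tilde G$ in $\|\cdot\|_{\mathcal Q}$. By (15), its coefficients satisfy $\|\hat\vartheta-\vartheta\|_\infty\le4\epsilon\bar d$ with probability at least $2/3$.

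The learner's choices contribute no factor involving $\vartheta$ to the likelihood. The posterior is therefore Gaussian with precision matrix
$$\Pi=\bar d^{-2}\Big(MI+\sum_jV_j^TV_j\Big),\qquad V_j=[\Psi_1u_j\ \cdots\ \Psi_Ku_j].$$
By (14), $\sum_i\|\Psi_iu_j\|_2^2\le N$, so $\mathrm{tr}\,\Pi\le17KM/\bar d^2$. At least $K/2$ indices thus have $\Pi_{ii}\le34M/\bar d^2$. The posterior variance of $\vartheta_i$ given any set of other coordinates is at least $1/\Pi_{ii}$. Revealing these coordinates one at a time bounds the success probability by $(1-\mu)^{K/2}$, where
$$\mu=\mathbb P\big(|\mathcal N(0,1)|>24\epsilon\sqrt M\big).$$
Success with probability $2/3$ forces $\mu\le1/K$. As $K\ge\max\{3,N/16\}$, the Gaussian tail lower bound gives $\epsilon^2M\gtrsim\log N$.

(b) Let $m=\lfloor K^{1/B}\rfloor\ge N^{1/B}/32$. Label $m^B$ of the indices by the words of length $B$ over $m$ letters. Let $W_b(i)$ be the set of the $m^{B-b}$ labelled indices that share their first $b$ letters with $i$. In instance $i$, the disturbances are independent between trials. During batch $b$ they are stationary Gaussian with spectral density
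$$\Phi=\frac{\bar d^2}{m^{B-b}}\sum_{i'\in W_b(i)}\Phi_{i'}.$$
Their variance is $\bar d^2$, so Assumption 1 holds.

Compare the systems $0$ and $\gamma\Psi_i$ with $\gamma=5\epsilon\bar d$. By (15), no $\tilde G$ is accurate for both. The two laws of the data have total variation distance at least $1/3$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$ for every $i$.

Let $\Sigma$ be the disturbance covariance of a trial in batch $b$. For all $a,u\in\mathbb R^N$, we have $a^T\Sigma a=\int|a|^2\Phi$ and $a^T\Psi_iu=\int\overline{a(z)}\,\Psi_i(z)u(z)$. By the Cauchy–Schwarz inequality, the divergence contributed by the input $u$ is
$$\frac{\gamma^2}2\sup_{a\ne0}\frac{(a^T\Psi_iu)^2}{a^T\Sigma a}\le\frac{\gamma^2}2\int\frac{|\Psi_i|^2|u|^2}\Phi\le\frac{2\gamma^2m^{B-b}}{n^2\bar d^2}\int\Phi_i|u|^2.$$
By the chain rule, the total divergence is the sum of the expectations of these contributions under the system $0$. Under that system, the law of an input in batch $b$ depends only on the first $b-1$ letters of $i$. Average over the $m^{B-b+1}$ indices that share those letters. By (14), each trial contributes on average at most
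$$\frac{2\gamma^2}{mn^2\bar d^2}\cdot\frac n2\cdot N\le\frac{125\epsilon^2}m.$$
Thus $125M\epsilon^2/m\ge2/9$, which proves (b). ∎

*Remark 5.* For fixed $\epsilon$, part (b) shows that learning the representation in polylogarithmically many trials requires $B\gtrsim\log N/\log\log N$. In particular, it is not enough to estimate the disturbance spectrum once and then design a single experiment.

## 6. Conclusion

For unknown box-constrained SISO linear systems under Assumption 1, the minimax excess RMS tracking error at confidence $0.9$ has order $\bar d/\sqrt M$ once $M\gtrsim\log^2N$, provided the disturbance is centred or the initial response is known. Otherwise the only additional term is an unidentifiable sensor offset. For FIR systems of length $N/2$, and for general systems when $\epsilon^{-2}\ge\log N$, a representation of accuracy $\epsilon\bar d$ costs the same order of trials as in white Gaussian noise. No offline experiment has this property.

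The guarantees concern the returned input, and the learning trials need not track the reference. The absolute constants are large and have not been optimized. Whether the initial $\log^2N$ trials can be reduced for general systems remains open.
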